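# Complexity Limits of Adversarial Learning with a One-point Strongly Concave Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast one can solve the minimax problems of adversarial fair representation learning when the discriminator's objective is one-point strongly concave. Under this condition, the iteration bound of SoFCLR (Qi, Hu, Lin and Yang, 2024) contains a term $\kappa^3\epsilon^{-2}$ that no batch size reduces, where $\kappa$ is the dual condition number. We prove that every deterministic method that uses only gradients needs $\tilde\Omega(\kappa^{4/3}\epsilon^{-2})$ queries. This exceeds the optimal complexity $\Theta(\kappa\epsilon^{-2})$ under the Polyak–Łojasiewicz condition. If the objective is $\ell$-smooth and the primal function is $L$-smooth with $\ell\le L\le\kappa^{2/3}\ell$, we determine the complexity of such methods to be $\tilde\Theta(\kappa\sqrt{L\ell}\,\Delta\epsilon^{-2})$, where $\Delta$ is the initial gap. Both restrictions on the method are necessary. On problems with a unique dual maximizer, which include our hard instances, either function values or randomness give $\tilde O(\kappa^{5/4}\epsilon^{-2})$.

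## 1 Introduction

Adversarial fair representation learning trains an encoder $x$ against a discriminator $y$ that tries to recover a sensitive attribute. It leads to the problem
$$\min_x\Phi(x),\qquad \Phi(x)=\max_yF(x,y),$$
where $F$ is in general neither convex in $x$ nor concave in $y$.

Qi et al. [1] analyzed their algorithm SoFCLR under two structural conditions. The primal function $\Phi$ has its own smoothness constant $L$. The dual problem is one-point strongly concave with constant $\lambda$, a condition also called the restricted secant inequality (RSI). Large batches reduce the leading $\epsilon^{-4}$ terms of their bound. The full bound at the end of their proof also has a term of order $\lambda^{-3}\epsilon^{-2}$ that does not depend on the batch sizes. We ask: *how far can this term be reduced, even with exact gradients?*

It is natural to expect a linear dependence on $\kappa=\ell/\lambda$. Gradient ascent solves an RSI problem in $\tilde O(\kappa)$ steps, just as it does under the Polyak–Łojasiewicz (PL) condition, and the optimal minimax complexity for PL duals is linear in $\kappa$ [2, 3]. We show that this expectation fails for the class of methods to which SoFCLR with exact gradients belongs. Our contributions are the following.

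1. We prove a lower bound of order $\kappa\min\{\sqrt{L/\ell},\kappa^{1/3}\}\,\ell\Delta/\epsilon^2$, up to logarithms, for all deterministic gradient-only algorithms.
2. We give an algorithm in this class that matches the bound whenever $L\le\kappa^{2/3}\ell$.
3. We show that function values or randomness beat the lower bound by a power of $\kappa$.

**Table 1.** Noiseless query complexity in units of $\ell\Delta/\epsilon^2$, without logarithms. In each row, $\kappa$ is $\ell$ divided by the constant of the dual condition. The last three rows are new.

| Dual condition and algorithms | Lower bound | Upper bound |
|---|---|---|
| Strongly concave | $\kappa^{1/2}$ [4, 5] | $\kappa^{1/2}$ [5, 6] |
| PL, deterministic | $\kappa$ [2] | $\kappa$ [3] |
| RSI, earlier results | $\kappa^{1/2}$ [4, 5] | $\kappa^3$ [1], $\kappa^2$ via [3] |
| RSI, deterministic gradient-only, $\ell\le L\le\kappa^{2/3}\ell$ | $\kappa\sqrt{L/\ell}$ | $\kappa\sqrt{L/\ell}$ |
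| RSI, deterministic gradient-only, worst $L$ | $\kappa^{4/3}$ | $\kappa^{3/2}$ |
| RSI with unique maximizer, values or randomness | – | $\kappa^{5/4}$ |

## 2 Related Work

**Nonconvex Minimax Optimization.** The closest lower bound is due to Pan and Li [2]. They prove $\Omega(\kappa\ell\Delta/\epsilon^2)$ for deterministic algorithms and PL duals, matching Smoothed-AGDA [3]. Their oracle returns function values, so values do not help deterministic methods in that setting. RSI implies PL [7], but the resulting constant is $\lambda^2/\ell$, so [3] yields $\kappa^2$ under RSI. Ha [8] proves lower bounds for the particular method of two-timescale stochastic gradient descent ascent. We know of no earlier oracle lower bound for RSI duals that is superlinear in $\kappa$.

**Lower Bound Techniques.** We use the resisting rotations of Carmon et al. [9], and our primal chain is modeled on the strongly coupled chain of [10]. Placing a dual chain inside each primal link follows [2, 4]. Weighted dual coordinates, perspective scaling and a penalty on negative coordinates also appear in [2]. Chewi, Bubeck and Salim [11] adapt a function between the queries of a deterministic gradient-only method. They use this to separate such methods from the others in one dimension; see [12] for a nonsmooth counterpart. We apply their idea at all dyadic scales of a dual block, while preserving RSI for every value of the primal variable.

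**Acceleration without Convexity.** Our outer loop is an accelerated proximal scheme, as in [6, 13]. The inner solver adapts the line search of Hinder, Sidford and Sohoni [14] and the random steps of continuized acceleration [15, 16]. The additional ingredient is an error bound in terms of the objective gain, which can be summed along the outer trajectory.

## 3 Preliminaries

**Notations.** We write $r_+=\max\{r,0\}$, $r_-=(-r)_+$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log\kappa$. Let $Y(x)=\arg\max_yF(x,y)$ and $d(x,y)=\operatorname{dist}(y,Y(x))$.

**Assumption 1.** The function $F$ satisfies the following conditions.

- (a) $F$ is $\ell$-smooth and $\Phi$ is $L$-smooth.
- (b) $Y(x)$ is nonempty, and $\langle\nabla_yF(x,y),y^*-y\rangle\ge\lambda\|y-y^*\|^2$ for all $x,y$, where $y^*$ is a point of $Y(x)$ nearest to $y$.
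- (c) $\Phi(0)-\inf\Phi\le\Delta$ and $\lambda\,d(0,0)^2\le\Delta$.

This is the general problem class in the appendix of [1], with no noise, no compositional term, and a bound on the initial dual distance.

For $y^*\in Y(x)$, the function $\Phi-F(\cdot,y^*)$ is minimized at $x$, so $\nabla\Phi(x)=\nabla_xF(x,y^*)$. With $d=d(x,y)$, it follows that
$$\|\nabla_xF-\nabla\Phi\|\le\ell d,\qquad \lambda d\le\|\nabla_yF\|\le\ell d,\qquad \Phi-F\le\tfrac\ell2d^2. \tag{1}$$
Applying the middle inequality at $(x',y^*)$ gives
$$d(x',y)\le d(x,y)+\kappa\|x-x'\|. \tag{2}$$
In particular, $\Phi$ is always $(1+\kappa)\ell$-smooth. We assume $\kappa\ge2$ and $\ell\le L\le2\kappa\ell$ throughout.

An algorithm is *deterministic gradient-only* if each query $(x,y)$, and the output, is a function of the problem constants and the gradients $\nabla F$ received so far. Queries need not lie in the span of past gradients.

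## 4 The Lower Bound and Its Construction

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $\epsilon^2\le c\ell\Delta$. In sufficiently high dimension, consider any deterministic gradient-only algorithm that makes at most*
$$\frac{c\,\kappa}{\log^{16}\kappa}\,\min\Big\{\sqrt{L/\ell},\ \kappa^{1/3}\Big\}\,\frac{\ell\Delta}{\epsilon^2}$$
*queries. Then some $F$ satisfying Assumption 1, with every $Y(x)$ a singleton, has $\|\nabla\Phi(x)\|>\epsilon$ at the output and at every query.*

**Remark:** If all samples have the same loss, mini-batch gradients are exact. The updates of SoFCLR are then deterministic gradient-only. The theorem therefore covers them for all batch sizes and step-size schedules, with momentum or Adam, and with any number of dual steps per primal step. It also covers Smoothed-AGDA.

The hard instance has three layers. We state their properties here and prove them in Appendix A.

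**The gate.** Let $n=2^D$ with $D\ge1$. For $k\in[n]$, let $w_k$ be $1/n$ times the largest power of two dividing $k$. Thus $w_n=1$ and $\sum_kw_k=1+D/2$. Pairs $(t,z)\in\mathbb R\times\mathbb R^n$ carry the squared norm $t^2+\|z\|_w^2$, where $\|z\|_w^2=\sum_kw_kz_k^2$. This norm is Euclidean after rescaling the coordinates. Write $\partial_k=\partial/\partial z_k$, and let
$$\mathcal D_\tau=(\tau-t)\partial_t+\sum_k(B\tau-z_k)\partial_k$$
be the derivative towards the point $(\tau,B\tau\mathbf 1)$.

**Lemma 1.** *There are $B\in[6,CD^2]$, $\gamma=cD^{-12}\le1$ and a family of functions $G(t,z)$, called gates, with the following properties.*

1. *Every gate is $n$-smooth, has $\nabla G(0)=0$, and has $G(\tau,B\tau\mathbf 1)=0$ for $\tau\ge0$.*
2. *Every gate satisfies $\mathcal D_\tau G\ge\gamma\|z-B\tau\mathbf 1\|_w^2-(t-\tau)^2$ for all $(t,z)$ and all $\tau\ge0$.*
3. *Suppose $n$ points arrive one at a time, and the $k$-th has $z_j=0$ for all $j\ge k$. One can answer the $k$-th point on arrival with a vector whose $z_j$-entries vanish for $j>k$, so that all $n$ answers are the gradients of a single gate.*

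**The link.** Let $M\ge2$ be an integer with $512M^3\le n$. Put $\mu=M^{-2}$, $\eta=1/(256M)$, and
$$m(u,s)=\tfrac12(s+u)_+^2-\tfrac12u_+^2-\tfrac{1+\mu}2s^2-\tfrac12(s-M)_+^2.$$
This function is $\mu$-strongly concave in $s$. Its maximizer and maximum are
$$\sigma(u)=\min\Big\{M^2u_+,\frac{M+u_+}{1+\mu}\Big\},\qquad h(u)=\int_0^u\sigma(r)\,dr.$$
For primal variables $a,b$ and $u=a-b$, define
$$H(a,b;t,z,s)=\Big[m(u,s)-N+\tfrac1{16}u_+^2\Big]+\eta\,m(a,t)+\tfrac1nG(t,z), \tag{3}$$
where the correction $N=N(a,b,s,z_n)$ is given in Appendix A.2.

**Lemma 2.** *For every gate, $H$ is $C$-smooth and satisfies RSI in $(t,z,s)$ with constant $\bar\lambda=\gamma/(2n)$. Its unique maximizer is $(\sigma(a),B\sigma(a)\mathbf 1,\sigma(u))$, with value $h(u)+u_+^2/16+\eta h(a)$. The bracket in (3) has zero gradient whenever $b=s=z_n=0$.*

**The chain.** Let $U(0)=0$ and $U'(r)=-\min\{1,4|r|,(2-r)_+\}$. For $T\ge2M$ and $x_0=1$, set
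$$\bar F(x,y)=\sum_{i=0}^{T-1}H_i(x_i,x_{i+1};y_i)+\sum_{i=1}^TU(x_i).$$
Each link $H_i$ has its own gate and its own dual block $y_i$. The primal function $\bar\Phi$ does not depend on the choice of gates.

**Lemma 3.** *$\bar F$ is $C$-smooth and $\bar\Phi$ is $CM^2$-smooth. Both $\bar\Phi(0)-\inf\bar\Phi$ and $\bar\lambda\,d(0,0)^2$ are at most $CT$. If $x_{T-1}=x_T=0$, then $\|\nabla\bar\Phi(x)\|>\sqrt M/32$.*

**Remark:** The exponent $1/3$ comes from a balance of forces. A gate's maximizer travels a distance of about $M$, so RSI forces a change of about $M^2/n$ in the objective. This change must be caused by a primal displacement of $1/M$. The gate therefore pulls on the primal variable with a force of about $M^3/n$. That force must stay below the unit force $U'$ that drives the chain.

## 5 Algorithms and Analysis

### 5.1 Algorithm Design

Rescale so that $\ell=1$. Symbols introduced in this section and Appendix B are independent of those in Section 4.

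**Dual solvers.** Fix $x$ and write $f=\Phi(x)-F(x,\cdot)$. The *plain solver* iterates $y\leftarrow y-\nabla f(y)$. The *accelerated solver* has a parameter $\nu\in[\kappa^{-1/2},1/2]$. It starts with $z=y$ and iterates
$$\bar y=y+u(z-y),\qquad y\leftarrow\bar y-\nabla f(\bar y),\qquad z\leftarrow z-\nabla f(\bar y)/\nu.$$
In each iteration, $u\in[0,1]$ is chosen by one of two rules.

- *Random rule.* Draw $u$ with $\Pr(u>v)=(1-v)^{1/\nu}$.
- *Value rule.* Let $\psi(v)=f(y+v(z-y))+\frac{\nu^2}8(1-v)^2\|z-y\|^2$. If $\psi(1)\le\psi(0)$, take $u=1$. Otherwise bisect from $[u,u']=[0,1]$, keeping $\psi(u)\le\psi(0)<\psi(u')$, until $u'-u\le\nu^2/32$.

The value rule uses only differences of values of $F$.

**One stage.** Given a center $o$, let $\tilde F(x,y)=F(x,y)+\|x-o\|^2$. Put $\theta=1/(8\sqrt L)$ and $J=\lceil32/\theta\rceil$. From an input $(x_0,y_{-1})$, set $z_0=x_0$ and do the following for $t=0,\dots,J-1$.

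1. Set $\bar x_t=(x_t+\theta z_t)/(1+\theta)$.
2. Run a dual solver at $\bar x_t$ from $y_{t-1}$ to obtain $y_t$. Set $g_t=\nabla_x\tilde F(\bar x_t,y_t)$.
3. Set $x_{t+1}=\bar x_t-4\theta^2g_t$ and $z_{t+1}=z_t-\theta g_t$.

The stage returns the average $\hat x$ of the $\bar x_t$, together with the result $\hat y$ of the plain solver run at $\hat x$ from $y_{-1}$.

**Outer loop.** Start at $x=0$ and run the plain solver once from $y=0$. In each round, set the center to the current $x$ and run $\lceil\log_2(2\kappa^2)\rceil$ consecutive stages. After $O(\Delta/\epsilon^2)$ rounds, output the end-of-round point with the smallest residual $\|\nabla_xF\|+\kappa\|\nabla_yF\|$.

### 5.2 Convergence Analysis

**Theorem 2.** *Let Assumption 1 hold and $\epsilon^2\le\ell\Delta$. With the solver parameters of Appendix B, the output satisfies $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon^2$, and the number of queries is as follows.*

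- *(a) With the plain solver, the algorithm is deterministic gradient-only and makes $O\big(\kappa\sqrt{L/\ell}\,\log^2\kappa\cdot\ell\Delta/\epsilon^2\big)$ queries.*
- *(b) If every $Y(x)$ is a singleton, then with the accelerated solver it makes $O\big(\kappa(L/\ell)^{1/4}\log^3\kappa\cdot\ell\Delta/\epsilon^2\big)$ queries. Under the random rule it uses only gradients. Under the value rule it is deterministic.*

**Remark:** Part (a) matches Theorem 1 up to logarithms for $L\le\kappa^{2/3}\ell$. Since $L\le2\kappa\ell$, the bound in part (b) is always $\tilde O(\kappa^{5/4}\ell\Delta/\epsilon^2)$, and it applies to the instances of Theorem 1. Hence Theorem 1 becomes false if either "deterministic" or "gradient-only" is dropped.

## 6 Conclusions

The batch-independent term in the SoFCLR bound can be reduced from $\kappa^3$ to $\kappa\sqrt{L/\ell}$, up to logarithms. No deterministic gradient-only method does better when $L\le\kappa^{2/3}\ell$. For such methods, a one-point strongly concave discriminator is polynomially harder than a PL discriminator with the same constant.

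Some questions remain open. For unrestricted $L$, we only locate the exponent of $\kappa$ in $[4/3,3/2]$. We do not claim that the exponent $5/4$ is optimal. Finally, our instances belong to the abstract problem class analyzed in [1], and we do not realize them with a particular contrastive loss and network.

## A Verification of the Lower Bound

### A.1 Proof of Lemma 1

**Construction.** Fix smooth functions $\Psi,\chi,\phi$ on $\mathbb R$ as follows.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\chi(r)=1-\Psi(4r)$. Thus $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1/2,\infty)$.
- $\phi$ equals $0$ on $(-\infty,-3]$ and $5$ on $[3,\infty)$. It has $0\le\phi'\le1$ everywhere and $\phi'=1$ on $[-2,2]$.

A *node* is a dyadic subinterval of $[n]$. It is *internal* if it has at least two elements, and then $I_0,I_1$ denote its left and right halves. For $t\ne0$, put $\zeta=z/t$. With $J$ ranging over the nodes that contain $I$, including $I$ itself, define
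$$\Psi_I=\prod_{k\in\{\min J-1\}\setminus\{0\}}\Psi(\zeta_k),\qquad \chi_I=\prod_{k\in\{\max J\}}\chi(\zeta_k),\qquad P_I=t^2\Psi_I\,\phi(\zeta_{\max I}).$$
Each product runs over a set of at most $D+1$ indices, all of them multiples of $|I|$.

For internal $I$, write $p=\zeta_{\max I_0}$ and $q=\zeta_{\max I}$. Then $\Psi_{I_0}=\Psi_I$ and $\Psi_{I_1}=\Psi_I\Psi(p)$, so
$$W_I:=P_{I_0}+P_{I_1}-P_I+5t^2\Psi_I=t^2\Psi_I\big[\phi(p)-(1-\Psi(p))\phi(q)+5\big]\in[0,10t^2]. \tag{4}$$

A gate is specified by one set $S_I\subset(0,\infty)$ with $|S_I|\le|I|$ for each internal node. For $\delta\in(0,1]$, define $R_I$ on $[0,\infty)$ by
$$R_I(0)=0,\qquad R_I'(\omega)=\max_{s\in S_I}\Big(1-\frac{|I|}\delta\Big|\log\frac\omega s\Big|\Big)_+,$$
with $R_I=0$ if $S_I$ is empty. The function $R_I'$ is Lipschitz, vanishes near $0$, and equals $1$ on $S_I$. Since $\int_0^\infty R_I'(\omega)\,d\omega/\omega\le\delta$, we have
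$$0\le R_I'\le1,\qquad 0\le R_I(\omega)\le\delta\omega,\qquad |R_I''(\omega)|\le\frac{|I|}{\delta\omega}\ \text{ a.e.} \tag{5}$$

Set $E=0$ for $t=0$. For $t\neq0$, set
$$E=t^2(\phi(\zeta_n)-5)-\delta t^2\chi(\zeta_n)\sum_kw_k\phi(\zeta_k)+\sum_{I\text{ internal}}\chi_I\,R_I(W_I).$$
The gate is $G=G_0/(C_2D^8)$, where
$$G_0=E-\frac\beta2\|z-Bt\mathbf 1\|_w^2-AB\sum_k(z_k)_-^2.$$
Here $A=C_1D^2$, $B=6A$, $\delta=c_1/D^2$ and $\beta=\delta/B$. The constants $C_1\ge1$, $c_1$ and $C_2$ are chosen below in this order.

**Derivative bounds.** Let $\Theta(\zeta)$ depend on $r\ge1$ coordinates. Suppose that $\Theta$ and its first and second partial derivatives are bounded by $C$, and that its $k$-th partial derivative vanishes for $|\zeta_k|\ge3$. For a direction $v$ in $(t,z)$-space, let $|v|$ be the largest absolute entry among $t$ and those $r$ coordinates. We have $\partial_v\zeta_k=(v_k-\zeta_kv_t)/t$ and $\partial_v^2\zeta_k=-2v_t\partial_v\zeta_k/t$. Hence
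$$|\partial_v^j\Theta|\le C\Big(\frac{r|v|}{|t|}\Big)^j,\qquad |\partial_v^j(t^2\Theta)|\le Ct^2\Big(\frac{r|v|}{|t|}\Big)^j,\qquad j=0,1,2. \tag{6}$$
In particular, $t^2\Theta$, extended by zero at $t=0$, has a Lipschitz gradient. The bounds apply to $\chi_I$ and $W_I$ with $r=O(D)$.

Consider two distinct nodes of equal length, with smallest common ancestor $J$, and let $k=\max J_0$. The term of the left node vanishes for $\zeta_k\ge1/2$. The term of the right node vanishes for $\zeta_k\le1$. So near any point with $t\ne0$, at most $D$ node terms of $E$ are nonzero. By (5) and (6), we can choose $C_1$, independently of $\delta$, so that
$$|\partial_tE|+\sum_k|\partial_kE|\le A|t|,\qquad \partial_kE=0\ \text{ if }|z_k|\ge3|t|. \tag{7}$$
The same bounds show that $E$ is continuously differentiable, with zero gradient at $t=0$.

**Part 1.** Along a line with direction $v$, the function $W_I$ is nonnegative and has a $CD^2|v|^2$-Lipschitz derivative. Therefore $(\partial_vW_I)^2\le CD^2|v|^2W_I$. Together with (5) and (6), this gives, almost everywhere on the line,
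$$|\partial_v^2(\chi_IR_I(W_I))|\le CD^2\delta^{-1}|I|\,|v|^2.$$
Every index involved is a multiple of $|I|/2$, so $|I|\,|v|^2\le2n(v_t^2+\|v_z\|_w^2)$. The sum of the node terms is thus $CD^5n$-smooth.

The penalty is $2ABn$-smooth because $w_k\ge1/n$. The remaining terms of $G_0$ are $CD$-smooth. So $G$ is $n$-smooth for large $C_2$. The other two claims in part 1 follow from (7) and the fact that $E=0$ for $\zeta_n\ge3$.

**Part 2.** Let $\rho=\|z-Bt\mathbf 1\|_w$ and $\Pi=2AB\sum_k(z_k)_-^2$. The quadratic term contributes exactly $\beta\rho^2$ to $\mathcal D_\tau G_0$. The penalty contributes at least $\Pi$, since $\tau\ge0$. We claim that
$$\mathcal D_\tau E+\Pi\ge-\frac\beta2\rho^2-\frac{2A^2}\beta(t-\tau)^2. \tag{8}$$

If $t\le0$, then (7) gives $|\mathcal D_\tau E|\le AB|t|(\tau+|t|)\le AB(t-\tau)^2$, and (8) holds. If $t>0$ and $\zeta_n\ge3$, then $\nabla E=0$, and (8) holds again.

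Now let $t>0$ and $\zeta_n<3$, so that $\rho\ge(B-3)t\ge Bt/2$. Let $\mathcal E=t\sum_k(B-\zeta_k)\partial_kE$, which is the value of $\mathcal D_\tau E$ at $\tau=t$. By (7),
$$|\mathcal D_\tau E-\mathcal E|\le ABt|t-\tau|\le2A\rho|t-\tau|\le\frac\beta2\rho^2+\frac{2A^2}\beta(t-\tau)^2.$$
It remains to show that $\mathcal E+\Pi\ge0$. There are three cases.

- *Case $\zeta_n>1/2$.* Only the first term of $E$ is present, and $\mathcal E=t^2(B-\zeta_n)\phi'(\zeta_n)\ge0$.
- *Case $\zeta_k\le-2$ for some $k$.* Then $\Pi\ge8ABt^2\ge(B+3)At^2\ge|\mathcal E|$.
- *Case $\zeta_n\le1/2$ and all $\zeta_k>-2$.* The derivative of the bracket in (4) along $(1,1)$ is $\phi'(p)+\Psi'(p)\phi(q)-(1-\Psi(p))\phi'(q)$. It is nonnegative, because either $\phi'(p)=1$ or $\Psi(p)=1$. The bracket is nonnegative and $\Psi_I$ is nondecreasing in each coordinate, so $\sum_k\partial_kW_I\ge0$.

  The first term of $E$ contributes $t$ to $\sum_k\partial_kE$. The second term and the derivatives of the factors $\chi_I$ contribute at most $C\delta D^2t$ in absolute value, by (5). For small $c_1$, we obtain $\sum_k\partial_kE\ge t/2$. Then (7) gives $\mathcal E\ge Bt^2/2-3At^2=0$.

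This proves (8). Moreover,
$$\rho^2\ge\tfrac12\|z-B\tau\mathbf 1\|_w^2-B^2(1+D/2)(t-\tau)^2.$$
Since $\beta$ is a constant multiple of $D^{-4}$, we conclude that
$$\mathcal D_\tau G_0\ge\tfrac\beta4\|z-B\tau\mathbf 1\|_w^2-CD^8(t-\tau)^2.$$
Part 2 follows for large $C_2$.

**Part 3.** After point number $\max I$ has arrived, let $S_I$ be the set of positive values taken by $W_I$ at the points numbered $k\in I$. We show that the gradient of the resulting gate at point $k$ can be computed when that point arrives, and that it has the required zeros.

If $t=0$, then $\nabla E=0$ and both claims are clear. Let $t\ne0$. Since $\zeta_j=0$ for $j\ge k$, the internal nodes fall into three groups.

- *Nodes with $\min I>k$.* The factor $\Psi(\zeta_{\min I-1})$ vanishes near the point, and so does the node term.
- *Nodes with $\max I<k$.* The function $R_I$ is already fixed. Coordinates $j\ge k$ enter only through factors $\chi(\zeta_j)$, which equal $1$ near the point.
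- *Nodes with $k\in I$.* Here $\chi_I=1$ near the point. If $W_I>0$, then $R_I'(W_I)=1$, whatever the later points are. If $W_I=0$, then $\nabla W_I=0$ because $W_I\ge0$. In both cases the node term has gradient $\nabla W_I$.

So the gradient does not depend on later points. By (4), the third group telescopes with the first term of $E$, which equals $P_{[n]}-5t^2$:
$$P_{[n]}+\sum_{I\ni k}W_I=P_{\{k\}}+\sum_JP_J+5t^2\sum_{I\ni k}\Psi_I.$$
Here $I$ ranges over internal nodes, and $J$ over the siblings of the nodes on the path from the root to $\{k\}$. For a sibling to the right of $k$, the function $P_J$ vanishes near the point. All other terms on the right involve only $t,z_1,\dots,z_k$.

Finally, let $j>k$. The second term of $E$ contributes $-\delta w_jt$ to $\partial_jG_0$. The quadratic term contributes $\beta Bw_jt=\delta w_jt$, and the penalty contributes $0$. Hence $\partial_jG=0$. ∎

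### A.2 Proof of Lemma 2

Let $\varrho$ be the function supported on $[-1/8,3/8]$ whose derivative interpolates linearly between the points $(-1/8,0)$, $(0,1)$, $(1/4,-1)$ and $(3/8,0)$. Then
$$\varrho\ge0,\qquad \varrho(0)=\tfrac1{16},\qquad \varrho'(0)=1,\qquad \varrho'(r)_+\le1-2r_+\ \text{ for }r\le\tfrac12.$$
Define $N=0$ for $u\le0$, and
$$N=u^2\varrho(s/u)\,\chi(z_n/u)\,\chi(|b|/u)\qquad\text{for }u>0.$$
Apply (6) with $u$ in place of $t$. Since $w_n=1$, it shows that $N$ is $C$-smooth. Hence so is $H$.

Suppose $b=s=z_n=0$. If $u\le0$, each term of the bracket in (3) has zero gradient. If $u>0$, use $(u,b,s,z_n)$ as coordinates. The only nonzero partial derivatives are $\partial_sm=\partial_sN=u$ and $\partial_uN=\partial_u(u^2/16)=u/8$, and they cancel.

To prove RSI, let $\tau=\sigma(a)$ and $s^*=\sigma(u)$. Consider the derivative of $H$ towards $(\tau,B\tau\mathbf 1,s^*)$. Since $\eta\mu\ge2/n$, Lemma 1 shows that the last two terms of (3) contribute at least
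$$\tfrac1n(t-\tau)^2+\tfrac\gamma n\|z-B\tau\mathbf 1\|_w^2.$$
Let
$$\mathcal C=\{u>0,\ |b|\le u/2,\ |s|\le u/2,\ z_n\le u/2\}.$$
Outside $\mathcal C$ we have $\nabla N=0$, so the bracket contributes at least $\mu(s-s^*)^2$.

Inside $\mathcal C$ we have $a\ge u/2$. Since $\sigma$ is increasing and concave on $[0,\infty)$, this gives $s^*\le2\tau$. Also $s^*\ge u/(1+\mu)>u/2$. As $B\ge6$, it follows that
$$0\le s^*-s\le4\tau\le B\tau-z_n.$$
Moreover, $\partial_{z_n}N\le0$ and
$$\partial_sm=u-\mu s-(s-M)_+\ge u-2s_+\ge u\,\varrho'(s/u)_+\ge\partial_sN.$$
So inside $\mathcal C$ the bracket contributes a nonnegative amount, and $(s-s^*)^2\le\|z-B\tau\mathbf 1\|_w^2$.

In both cases, the derivative is at least $\gamma/(2n)$ times the squared distance to $(\tau,B\tau\mathbf 1,s^*)$. Thus $H$ increases strictly along every segment towards this point, which is therefore the unique maximizer. There $N=0$ and $G=0$, which gives the stated value. ∎

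### A.3 Proof of Lemma 3

With $u_i=x_i-x_{i+1}$, Lemma 2 gives
$$\bar\Phi(x)=\sum_{i=0}^{T-1}\Big[h(u_i)+\tfrac1{16}(u_i)_+^2+\eta h(x_i)\Big]+\sum_{i=1}^TU(x_i).$$
Each variable occurs in at most two links and $\sigma$ is $M^2$-Lipschitz. This proves the smoothness claims. Next, $\bar\Phi(0)\le CM$, while $h\ge0$ and $U\ge-2$ give $\bar\Phi\ge-2T$. At $x=0$, only link $0$ has a nonzero maximizer, and its squared norm is at most $CM^2D^5$. Hence $\bar\lambda\,d(0,0)^2\le C$.

Suppose that $x_{T-1}=x_T=0$ and $\|\nabla\bar\Phi(x)\|\le\sqrt M/32$. Extend $x$ by zeros beyond $T$, and put
$$p_i=\sigma(u_i)+\tfrac18(u_i)_+\ge0,\qquad q_i=-U'(x_i)-\eta\sigma(x_i).$$
The quantity $p_i-p_{i-1}-q_i$ equals $\partial_i\bar\Phi$ for $1\le i<T$, and equals $0$ for $i\ge T$. By Cauchy–Schwarz,
$$p_{i+r}\ge p_i+\sum_{k=i+1}^{i+r}q_k-\frac{\sqrt{Mr}}{32}\qquad(i,r\ge0). \tag{9}$$

Let $j$ be the last index with $x_j\ge1$. It exists because $x_0=1$. For $k>j$ we have $q_k\ge-1/128$. This improves to $q_k\ge127/128$ if $x_k\ge1/2$, and to $q_k=1$ if $x_k\le-1$.

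First, some $i\in[j,j+M]$ has $p_i>M/2$. Otherwise $u_i\le1/(2M)$ on this range, so $x_k\ge1/2$ for $j<k\le j+M$. Then (9) gives $p_{j+M}\ge M(127/128-1/32)>M/2$, a contradiction.

For this $i$ and $0\le r\le16M$, inequality (9) gives $p_{i+r}\ge M/2-M/8-M/8=M/4$. Since $p_k\le2M^2(u_k)_+$, we get $u_{i+r}\ge1/(8M)$. With $i'=i+16M$, it follows that $x_{i'+1}\le x_{i+1}-2<-1$.

Finally, if $x_{i'+1},\dots,x_{i'+r}\le-1$, then (9) gives $p_{i'+r}\ge M/4+r-\sqrt{Mr}/32>0$. Thus $x_{i'+r+1}<x_{i'+r}$. By induction, $x_k\le-1$ for all $k>i'$. This contradicts the fact that the sequence is eventually zero. ∎

### A.4 Proof of Theorem 1

**Resisting oracle.** Express the dual blocks in the Euclidean coordinates $t,\sqrt{w_k}z_k,s$. For matrices $O_1,O_2$ with orthonormal columns and at least $2(n+2)T$ rows, define
$$\hat F(x,y)=\bar F(O_1^\top x,O_2^\top y)-\tfrac12\|y-O_2O_2^\top y\|^2.$$
This function has unique dual maximizers and satisfies RSI with constant $\bar\lambda$. Its primal function is $\hat\Phi(x)=\bar\Phi(O_1^\top x)$, and the bounds of Lemma 3 carry over.

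We choose the columns and the gates while the algorithm runs, in phases $i=0,\dots,T-1$ of $n$ queries each.

- Before phase $i$, we have fixed the gates of links $0,\dots,i-1$. We have also fixed the columns of $x_1,\dots,x_i$, of $y_0,\dots,y_{i-1}$, and of the variable $t$ in link $i$.
- After the $k$-th query of phase $i$ arrives, we fix the column of $z_k$ in link $i$.
- Each new column is orthogonal to the earlier columns of its matrix and to the corresponding component of all queries received so far. The dimension leaves room for this.

Consequently, any coordinate whose column was not fixed before a query arrived is zero at that query.

Consider the $k$-th query of phase $i$. The earlier links are known and involve only fixed columns. The later links are evaluated at zero and have zero gradient, and $U'(0)=0$. In link $i$ we have $b=s=z_n=0$, so the bracket in (3) has zero gradient. We answer for its gate by part 3 of Lemma 1, which involves only $t,z_1,\dots,z_k$. The vector $O_2O_2^\top y$ is also determined by the fixed columns. So every answer can be given on time, and it equals the gradient of the final function $\hat F$.

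Suppose the algorithm makes at most $n(T-2)$ queries. Treat its output as one more query, and complete the remaining phases with zero queries. Being deterministic, the algorithm behaves on $\hat F$ exactly as in this simulation. Its queries and output lie in phases up to $T-2$, so they have $x_{T-1}=x_T=0$. By Lemma 3, $\|\nabla\hat\Phi\|>\sqrt M/32$ at all of them.

**Scaling.** Fix an absolute constant $C_0$ such that $\hat F$ is $C_0$-smooth and $\hat\Phi$ is $(C_0M^2/4)$-smooth. Let $n$ be the largest power of two with $\bar\lambda/C_0\ge1/\kappa$. Then $n\ge c\kappa/\log^{12}\kappa$. Set
$$M=\Big\lfloor\min\Big\{2\sqrt{L/\ell},\ \frac{n^{1/3}}8\Big\}\Big\rfloor,\qquad r=\frac{32C_0\epsilon}{\ell\sqrt M},\qquad F(x,y)=\frac{\ell r^2}{C_0}\hat F\Big(\frac xr,\frac yr\Big).$$
For large $\kappa_0$ we have $M\ge2$. Parts (a) and (b) of Assumption 1 hold, and the threshold $\sqrt M/32$ becomes $\epsilon$.

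The two quantities in part (c) are at most $C\epsilon^2T/(\ell M)$. So part (c) holds with $T=\lfloor c'M\ell\Delta/\epsilon^2\rfloor$ for a small constant $c'$. The condition on $\epsilon$ ensures that $T\ge2M$. Finally,
$$n(T-2)\ge c\,nM\frac{\ell\Delta}{\epsilon^2}\ge\frac{c\,\kappa}{\log^{16}\kappa}\min\Big\{\sqrt{L/\ell},\kappa^{1/3}\Big\}\frac{\ell\Delta}{\epsilon^2}.\qquad∎$$

## B Convergence Analysis of the Algorithms

Throughout this appendix, $\ell=1$ and $\lambda=1/\kappa$. Theorem 2 follows from two lemmas.

**Lemma 4.** *Fix $x$ and $\xi\in(0,1/2)$. Let $y^+$ be the result of a dual solver started at $y^0$.*

- *(a) After $\lceil\kappa\log(2/\xi)\rceil$ iterations of the plain solver, $f(y^+)\le f(y^0)$ and $d(x,y^+)^2\le\xi\,d(x,y^0)^2$.*
- *(b) If $Y(x)=\{y^*\}$, then after $\lceil8\kappa\nu\log(2/\xi)\rceil$ iterations of the accelerated solver, under either rule,*
$$\mathbb E\,d(x,y^+)^2\le8\nu^{-2}\,\mathbb E\big[F(x,y^+)-F(x,y^0)\big]+\xi\,d(x,y^0)^2. \tag{10}$$

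By part (a), the plain solver satisfies (10) for every $\nu>0$.

We run all solvers with $\xi=1/(C_3\kappa^2)$ and $\nu^2=C_3\theta$, for a large constant $C_3\ge48$. Since $L\le2\kappa$, we have $\nu^2\ge1/\kappa$. If $\nu>1/2$, we use the plain solver in place of the accelerated one.

The function $\tilde F$ is $1$-strongly convex in $x$. Hence $\varphi=\Phi+\|\cdot-o\|^2$ is $1$-strongly convex, and it is $3L$-smooth. Let $x^*$ be its minimizer and $\varphi^*$ its minimum. Define
$$\mathcal P(x,y)=\varphi(x)-\varphi^*+d(x,y)^2.$$

**Lemma 5.** *One stage satisfies $\mathbb E\,\mathcal P(\hat x,\hat y)\le\frac12\mathcal P(x_0,y_{-1})$.*

### B.1 Proof of Lemma 4

(a) A step with gradient $g$ decreases $2f$ by at least $\|g\|^2$. It changes $d^2$ by at most $-2\lambda d^2+\|g\|^2$. Since $2f\le d^2$ by (1), the quantity $d^2+2f$ contracts by the factor $1-\lambda$. The claim follows.

(b) Consider one iteration. Write $g=\nabla f(\bar y)$, $r=\|z-y\|$ and $\bar r=\|z-\bar y\|\le r$. We first show that, in conditional expectation,
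$$f(\bar y)-f(y)\le\nu\langle g,z-\bar y\rangle+\tfrac{\nu^2}4(r^2-\bar r^2)-\tfrac{\nu^3}{16}r^2. \tag{11}$$

For the random rule, let $\psi_0(v)=f(y+v(z-y))$. Then
$$\mathbb E[\psi_0(u)-\psi_0(0)]=\int_0^1\psi_0'(v)(1-v)^{1/\nu}dv=\nu\,\mathbb E[(1-u)\psi_0'(u)]=\nu\,\mathbb E\langle g,z-\bar y\rangle.$$
Also $\mathbb E[r^2-\bar r^2]=2\nu r^2/(1+2\nu)\ge\nu r^2$. This gives (11).

For the value rule, $\psi'$ is $2r^2$-Lipschitz. If bisection is used, $\psi'$ is positive somewhere in $(u,u')$. So in all cases $\psi(u)\le\psi(0)$ and $(1-u)\psi'(u)\ge-\nu^2r^2/16$. These inequalities read
$$f(\bar y)-f(y)\le\tfrac{\nu^2}8(r^2-\bar r^2),\qquad \langle g,z-\bar y\rangle\ge\tfrac{\nu^2}4\bar r^2-\tfrac{\nu^2}{16}r^2.$$
The right side of (11) therefore exceeds the left by at least $\frac{\nu^3}4\bar r^2+\frac{\nu^2}8(r^2-\bar r^2)-\frac{\nu^3}8r^2\ge0$.

Now define
$$Q_1=f(y)-f(y^0)+\tfrac{\nu^2}2\|z-y^*\|^2,\qquad Q_2=f(y)-f(y^0)+\tfrac{\nu^2}{2(1-\nu)}\|z-y\|^2.$$
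The new value of $f$ is at most $f(\bar y)-\|g\|^2/2$, and the new value of $z-y$ is $z-\bar y-\frac{1-\nu}\nu g$. Expand the squares and use RSI and (11). In conditional expectation, the new values satisfy
$$Q_1^{\rm new}\le Q_1-\nu\lambda\|\bar y-y^*\|^2+\tfrac{\nu^2}4(r^2-\bar r^2)-\tfrac{\nu^3}{16}r^2,$$
$$Q_2^{\rm new}\le Q_2-\tfrac{\nu^2}4(r^2-\bar r^2)-\tfrac{\nu^3}{16}r^2.$$

Initially $Q_2=0$, so $\mathbb EQ_2\le0$ at all times. It follows that $Q=Q_1+Q_2$ satisfies $\mathbb EQ\le\frac{\nu^2}2\mathbb E\|z-y^*\|^2$. Since $\nu^2\ge\lambda$, each iteration decreases $\mathbb EQ$ by at least
$$\mathbb E\Big[\nu\lambda\|\bar y-y^*\|^2+\tfrac{\nu^3}8r^2\Big]\ge\tfrac{\nu\lambda}{16}\,\mathbb E\|z-y^*\|^2\ge\tfrac\lambda{8\nu}\,\mathbb EQ.$$
At the end, therefore, $\mathbb EQ\le\frac{\xi\nu^2}4\|y^0-y^*\|^2$. On the other hand, $Q\ge2(f(y)-f(y^0))+\frac{\nu^2}4\|y-y^*\|^2$. Rearranging gives (10). ∎

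### B.2 Proof of Lemma 5

Write
$$\mathcal P_0=\mathcal P(x_0,y_{-1}),\qquad d_t=d(\bar x_t,y_t),\qquad S=\theta\sum_{t=0}^{J-1}\mathbb Ed_t^2,\qquad Z=4\mathcal P_0+68S.$$
All iterates are bounded given the input, so these quantities are finite.

**Primal progress.** Let $V_t=\varphi(x_t)-\varphi^*+\frac12\|z_t-x^*\|^2$, so that $V_0\le2\mathcal P_0$. By (1), $\|g_t-\nabla\varphi(\bar x_t)\|\le d_t$. Smoothness and convexity give
$$\varphi(x_{t+1})\le\varphi(\bar x_t)-\theta^2\|g_t\|^2+2\theta^2d_t^2,\qquad \varphi(\bar x_t)\le\varphi(x_t)+\theta\langle\nabla\varphi(\bar x_t),z_t-\bar x_t\rangle.$$
Expanding $\|z_{t+1}-x^*\|^2$ and using convexity once more, we obtain
$$V_{t+1}\le V_t-\theta(\varphi(\bar x_t)-\varphi^*)-\tfrac{\theta^2}2\|g_t\|^2+\theta d_t\|z_t-x^*\|+2\theta^2d_t^2.$$
The last two terms total at most $V_t/(2J)+34\theta d_t^2$. Summing over any initial segment and absorbing $\frac12\max_t\mathbb EV_t$ gives
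$$\max_{t\le J}\mathbb EV_t\le Z,\qquad \sum_{t<J}\mathbb E\Big[\theta(\varphi(\bar x_t)-\varphi^*)+\tfrac{\theta^2}2\|g_t\|^2\Big]\le Z. \tag{12}$$

**Total dual gain.** Let $v_t=\bar x_t-z_t=(x_t-z_t)/(1+\theta)$, so that $\|v_t\|^2\le4V_t$. Put $\theta'=\theta(1-4\theta)\in[\theta/2,\theta]$. The updates give
$$\bar x_t-\bar x_{t+1}=4\theta^2g_t+\theta v_{t+1},\qquad v_t=(1+\theta)v_{t+1}-\theta'g_t.$$
Squaring the second identity yields
$$2(1+\theta)\theta'\langle g_t,v_{t+1}\rangle=(1+\theta)^2\|v_{t+1}\|^2-\|v_t\|^2+\theta'^2\|g_t\|^2.$$
Sum over $t$, and use (12) and $J\theta\le33$. This gives
$$\sum_{t<J-1}\mathbb E\langle g_t,\bar x_t-\bar x_{t+1}\rangle\le CZ,\qquad \sum_{t<J-1}\mathbb E\|\bar x_t-\bar x_{t+1}\|^2\le CZ. \tag{13}$$

Let $\Gamma_t=\tilde F(\bar x_t,y_t)-\tilde F(\bar x_t,y_{t-1})$ be the gain of the $t$-th solver call. Convexity of $\tilde F(\cdot,y_t)$ gives
$$\sum_{t<J}\Gamma_t\le\varphi(\bar x_{J-1})-\tilde F(x_0,y_{-1})+\sum_{t<J-1}\langle g_t,\bar x_t-\bar x_{t+1}\rangle.$$
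By (1), $\tilde F(x_0,y_{-1})\ge\varphi^*-\mathcal P_0$. By smoothness,
$$\varphi(\bar x_t)-\varphi^*\le2(\varphi(x_t)-\varphi^*)+3L\theta^2\|v_t\|^2\le3V_t.$$
Hence $\sum_t\mathbb E\Gamma_t\le CZ$.

**Closing the estimate.** Set $\bar x_{-1}=x_0$, so that $d_{-1}^2\le\mathcal P_0$. By (10) and (2),
$$\mathbb Ed_t^2\le8\nu^{-2}\,\mathbb E\Gamma_t+2\xi\,\mathbb E\big[d_{t-1}^2+\kappa^2\|\bar x_t-\bar x_{t-1}\|^2\big].$$
Summing and using (13) gives $S\le C(\theta\nu^{-2}+\xi\kappa^2)Z=2CZ/C_3$, where $C$ does not depend on $C_3$. For large $C_3$ we get $68S\le Z/2$, and hence $Z\le8\mathcal P_0$.

By (12) and convexity, $\mathbb E\varphi(\hat x)-\varphi^*\le Z/(J\theta)\le\mathcal P_0/4$. Strong convexity then gives $\mathbb E\|\hat x-x_0\|^2\le5\mathcal P_0$. So $\mathbb E\,d(\hat x,y_{-1})^2\le12\kappa^2\mathcal P_0$ by (2), and Lemma 4(a) gives $\mathbb E\,d(\hat x,\hat y)^2\le\mathcal P_0/4$. ∎

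### B.3 Proof of Theorem 2

Consider a round that starts at $(o,y)$ and ends at $(o',y')$. Let $\mathcal P$ and $\mathcal P'$ be the potentials of these two points for the center $o$. By Lemma 5, $\mathbb E\mathcal P'\le\mathbb E\mathcal P/(2\kappa^2)$. By definition,
$$\Phi(o')+d(o',y')^2\le\varphi^*+\mathcal P'=\Phi(o)+d(o,y)^2-\mathcal P+\mathcal P'.$$
The initial solver call reduces $d^2$ from at most $\kappa\Delta$ to at most $\Delta$. So the sum of $\mathbb E\mathcal P$ over all rounds is at most $4\Delta$.

Let $e$ be the residual at $(o',y')$. By (1),
$$\|\nabla\Phi(o')\|\le e\le\|\nabla\Phi(o')\|+2\kappa\,d(o',y').$$
We have $\nabla\Phi(o')=\nabla\varphi(o')-2(o'-o)$, with $\|\nabla\varphi(o')\|^2\le6L\mathcal P'$ and $\|o'-o\|^2\le4(\mathcal P+\mathcal P')$. Thus $e^2\le C(\mathcal P+\kappa^2\mathcal P')$, and $\mathbb Ee^2\le C\,\mathbb E\mathcal P$. After $K$ rounds, the smallest residual has mean square at most $C\Delta/K$. So $K=O(\Delta/\epsilon^2)$ rounds suffice.

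Each round has $O(\log\kappa)$ stages. With the plain solver, a stage costs $O(J\kappa\log\kappa)=O(\kappa\sqrt L\log\kappa)$ queries. With the accelerated solver, including bisection and the final plain call, it costs
$$O(J\kappa\nu\log^2\kappa+\kappa\log\kappa)=O(\kappa L^{1/4}\log^2\kappa).$$
Restoring $\ell$ gives both bounds. ∎
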